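\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\newcommand{\sA}{\mathtt{a}}
\newcommand{\sB}{\mathtt{b}}
\newcommand{\sC}{\mathtt{c}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\OutU}{\operatorname{Out}^{\mathrm{u}}}
\newcommand{\appheading}[1]{\par\medskip\noindent\textit{#1.}\enspace}

\begin{document}
\title{Optimal Rewards and the Price of Uniqueness in Blockchain Participation Games with Heterogeneous Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Rewards and the Price of Uniqueness}
\institute{}
\maketitle

\begin{abstract}
In a participation game with upfront commitment, $n$ users decide whether to prepare for a task that succeeds when at least $k$ prepared users are selected. Zhang (2026) found the cheapest registration and contribution rewards supporting full contribution under homogeneous independent selection. We solve this problem in closed form for arbitrary independent selection probabilities, and for correlated laws with a least-exposed user. Under independent selection, we then show that any scheme supporting full contribution gives every pure equilibrium a selection-probability cutoff. Without that hypothesis, deciding whether some pure equilibrium has positive success probability is NP-complete. Finally, we determine the cost of making full contribution the only pure equilibrium with positive success probability. The extra outlay is arbitrarily small under homogeneous selection. Under heterogeneous independent selection with zero public value and $k<n$, the outlay grows by a worst-case factor of $\Theta((n-k)^{1-1/k})$, with absolute constants.
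\end{abstract}

\section{Introduction}

A committee protocol must pay operators to hold capacity that a random draw may leave unused. When selection follows stake, some operators are drawn far more often than others. A common reward large enough for the rarely selected then overpays everyone else. The same reward may also sustain a second outcome, in which only the frequently selected prepare and the rest stay out because the task succeeds too rarely. We ask how much the protocol must spend to keep everyone in, and how much more to rule out these partial outcomes.

We work in the model of Zhang~\cite{zhang}. A user may abstain ($\sA$), register at cost $\alpha$ without preparing ($\sB$), or register and commit capacity at a further cost $\beta$ ($\sC$). A successful task gives everyone a public value $v$, pays $r_1$ to each registrant, and pays $r_2$ to each selected contributor. Theorem~7 of~\cite{zhang} describes the cheapest pairs $(r_1,r_2)$ that support full contribution when all users are drawn independently with the same probability. For unequal probabilities, that paper formulates a linear program, treats the case of balanced exposure, and solves one two-user instance. It leaves correlated selection to future work.

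\paragraph{Contributions.}
\emph{Equilibrium structure.} Under independent selection, whenever full contribution is an equilibrium, the contributors in every pure equilibrium are the most frequently selected users. This gives the complete list of pure equilibria with positive success probability, which we call \emph{productive}. For unrestricted rewards, deciding whether a productive equilibrium exists is NP-complete (Section~\ref{sec:het}).

\emph{Reward design.} We find all minimum-outlay schemes for every selection law with a least-exposed user, a class that contains all independent laws and stake-weighted sampling without replacement. The homogeneous theorem is a special case. Under independent selection with $k<n$ and a positive required subsidy, any heterogeneity makes the optimum unique and its registration reward positive. For $v=0$, forbidding that reward raises the outlay by a factor of at most $1+\alpha/\beta$, and this is tight (Section~\ref{sec:design}).

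\emph{Uniqueness and welfare.} Under homogeneous selection, full contribution becomes the only productive equilibrium at arbitrarily small extra outlay, for all $v$ and $k$. This was known for $v=0$ and for $k=1$~\cite[Corollary~1]{zhang}. Under heterogeneous independent selection with $v=0$ and $k<n$, uniqueness multiplies the outlay by at most $24(n-k)^{1-1/k}$. We match this bound up to an absolute constant for every $n$ and $k$, and most of our technical work goes into these two bounds (Section~\ref{sec:unique}). If the protocol may also promise a bonus that is payable on failure and depends on the number of registrants, the extra equilibrium outlay is again arbitrarily small (Section~\ref{sec:eff}).

Proofs omitted from the main text are given in Appendix~\ref{app:all}.

\paragraph{Related work.}
Chaidos et al.~\cite{ckm} introduced blockchain participation games. For two actions and $v=0$, they proved that equilibria have cutoffs and gave an instance where a partial equilibrium coexists with full participation. Zhang~\cite{zhang} is the closest work. It obtains cutoffs for abstention--commitment equilibria under \emph{registration dominance} and for bare-registration--commitment equilibria under \emph{pivotal non-dilution}, and it shows that cutoffs can fail otherwise. Our hypothesis is different: it is the designer's own feasibility constraint, and it covers all combinations of actions. We reuse the equilibrium constraints of~\cite{zhang}, its reduction to boundary users, and its notion of exposure.

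Chen et al.~\cite{cty} proved NP-completeness of cooperative equilibria in deterministic threshold projects with unequal endowments. In our reduction, users differ only in selection probability. The cost of unique implementation is a central question in contracting with externalities~\cite{segal,winter}, where the principal may treat agents differently. Br\"ustle et al.~\cite{anon} study anonymous contracts and obtain uniqueness from payments that ignore other agents' outcomes. For $k\geq2$, such payments are unavailable when rewards require collective success. The bonus in Section~\ref{sec:eff} adapts Tabarrok's dominant assurance contract~\cite{tabarrok}. One step in our upper bound is a special case of Yu's theorem on inclusion probabilities~\cite{yu}, for which we include a short proof.

\section{The Model}
\label{sec:model}

We recall the game of~\cite{zhang} and keep its notation.

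\paragraph{Users, strategies, and parameters.}
The users in $N=\{1,\dots,n\}$ simultaneously choose actions in $\{\sA,\sB,\sC\}$. Those choosing $\sB$ or $\sC$ are \emph{registrants} and pay $\alpha>0$. Those choosing $\sC$ form the set $C$ of \emph{contributors} and also pay $\beta>0$. \emph{Full contribution} is the profile with $C=N$. We write $S_{-i}:=S\setminus\{i\}$.

\paragraph{Selection and success.}
Once costs are sunk, a set $X\subseteq N$ is drawn from a law that does not depend on actions. With $X_S:=|X\cap S|$, the task succeeds if $X_C\geq k$, where $1\leq k\leq n$. Put
\[
\Sigma(j,S):=\Pr[X_S=j],\qquad P(j,S):=\Pr[X_S\geq j].
\]
Outside Sections~\ref{sec:design} and~\ref{sec:eff}, selection is \emph{independent}: the events $i\in X$ are independent, with probabilities $1>q_1\geq\dots\geq q_n>0$. It is \emph{homogeneous} if, in addition, all $q_i$ are equal. Let $T_m:=\{1,\dots,m\}$.

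\paragraph{Payoffs.}
A \emph{scheme} is a pair $(r_1,r_2)$ of nonnegative rewards. If the task succeeds, every user obtains $v\geq0$, every registrant obtains $r_1$, and every member of $C\cap X$ obtains $r_2$ as well. Nothing is obtained on failure. Users maximize expected payoff, and \emph{equilibrium} means pure Nash equilibrium. An equilibrium is \emph{productive} if its success probability is positive. A scheme \emph{supports} full contribution if that profile is an equilibrium.

\paragraph{Gains from commitment.}
For a pool $S\subseteq N_{-i}$ of other contributors, let
\begin{align*}
\Lambda(S)&:=r_2P(k-1,S)+v\Sigma(k-1,S), & G_i(S)&:=q_i\Lambda(S)+r_1P(k,S\cup\{i\}),\\
\Phi(S)&:=\Lambda(S)+r_1\Sigma(k-1,S), & H_i(S)&:=q_i\Phi(S).
\end{align*}
Commitment gains $G_i(S)-\alpha-\beta$ over abstention and $H_i(S)-\beta$ over bare registration. Its gain over the better of the two is
\[
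D_i(S):=\min\{G_i(S)-\alpha-\beta,\;H_i(S)-\beta\}.
\]
A user's choice between $\sA$ and $\sB$ affects nobody else, so Lemma~1 of~\cite{zhang} takes the following form.

\begin{lemma}[Equilibrium constraints~\cite{zhang}]\label{lem:constraints}
A set $C$ is the contributor set of an equilibrium iff $D_i(C_{-i})\geq0$ for all $i\in C$ and $D_j(C)\leq0$ for all $j\notin C$. The users outside $C$ abstain if $r_1P(k,C)<\alpha$, register if $r_1P(k,C)>\alpha$, and may split arbitrarily at equality. If $C\neq\emptyset$, then $|C|\geq k$ and the equilibrium is productive.
\end{lemma}

\section{Heterogeneous Selection Probabilities}
\label{sec:het}

We first describe the equilibria of the schemes available to a designer who wants full contribution. The proofs are in Appendix~\ref{app:het}.

\subsection{Equilibria when full contribution is supported}

A growing pool makes rewards more likely to be paid, but it eventually makes each user less likely to be pivotal. Once the second effect prevails, it continues to do so.

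\begin{lemma}[No interior dip]\label{lem:dip}
Let $S\subsetneq S'\subseteq S''\subseteq N_{-i}$ with $|S|\geq k-1$ and $D_i(S)\geq0$. If $D_i(S'')\geq0$, then $D_i(S')\geq0$. If $D_i(S'')>0$, then $D_i(S')>0$.
\end{lemma}

For $k\leq m\leq n$, let $\Delta_m:=D_m(T_{m-1})$ be the gain of user $m$ from joining the users ranked above it.

\begin{theorem}[Cutoff theorem]\label{thm:cutoff}
Under independent selection, the following hold for all $r_1,r_2,v\geq0$.
\begin{itemize}
\item[(a)] Full contribution is an equilibrium iff $\Delta_n\geq0$. For $k\leq m<n$, the set $T_m$ is the contributor set of an equilibrium iff $\Delta_m\geq0\geq\Delta_{m+1}$.
\item[(b)] If $\Delta_n\geq0$, then every productive equilibrium has one of the contributor sets in (a), up to exchanging users with equal selection probabilities.
\item[(c)] If $\Delta_n>0$ and selection is homogeneous, then full contribution is the only productive equilibrium.
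\end{itemize}
\end{theorem}

Part (a) is the boundary reduction of~\cite{zhang}. Part (b) shows that the ordering violations exhibited there can occur only under schemes that fail to support full contribution.

\subsection{Equilibria under unrestricted rewards}

Without the hypothesis $\Delta_n\geq0$, no efficiently computable list of candidate contributor sets exists unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}[Hardness]\label{thm:hard}
Given a game with independent selection and rational parameters, it is NP-complete to decide whether a productive equilibrium exists. This holds even for $k=1$ and $v=r_2=0$.
\end{theorem}

\section{Optimal Reward Design}
\label{sec:design}

In this section the selection law may be correlated. At full contribution, the success probability, the \emph{exposure} of user $i$, and its pivot probability are
\[
P_N:=\Pr[|X|\geq k],\quad a_i:=\Pr[i\in X,\,|X|\geq k],\quad b_i:=\Pr[i\in X,\,|X|=k].
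\]
Thus $b_i\leq a_i\leq P_N$. With $\bar a:=\frac1n\sum_ia_i$, the expected outlay at full contribution is
\[
\Out(r_1,r_2):=n\,(P_Nr_1+\bar a r_2).
\]
Let $\Out^*$ be its minimum over the schemes supporting full contribution. Appendix~\ref{app:design} proves Lemma~\ref{lem:laws} and Corollary~\ref{cor:design}.

\begin{definition}[Least-exposed user]
User $n$ is \emph{least exposed} if $0<a_n\leq a_i$ and $b_n\leq b_i$ for every $i$.
\end{definition}

\begin{lemma}[Laws with a least-exposed user]\label{lem:laws}
User $n$ is least exposed if $a_n>0$ and
\begin{equation}\label{eq:swap}
\Pr[X=T\cup\{n\}]\leq\Pr[X=T\cup\{i\}]\quad\text{for all }i\neq n,\ T\subseteq N\setminus\{i,n\}.
\end{equation}
Condition~\eqref{eq:swap} holds for independent selection, for exchangeable laws, and for weighted sampling of a fixed-size committee without replacement in which user $n$ has the least weight. It is preserved by mixtures and by conditioning on $|X|$.
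\end{lemma}

\begin{theorem}[Minimum-outlay reward schemes]\label{thm:design}
Suppose user $n$ is least exposed, and let $\Gamma:=\alpha+\beta-vb_n$. If $\Gamma\leq0$, the unique optimal scheme is $(0,0)$. If $\Gamma>0$, put
\[
\hat r:=\min\Big\{\frac{\alpha}{P_N-b_n},\;\frac{\Gamma}{P_N}\Big\},\qquad
R(r_1):=\frac{\Gamma-P_Nr_1}{a_n},
\]
where $\alpha/0:=+\infty$. Then
\begin{equation}\label{eq:value}
\Out^*=n\Big[P_N\hat r+\frac{\bar a}{a_n}\,(\Gamma-P_N\hat r)\Big].
\end{equation}
If all exposures are equal, the optimal schemes are exactly $(r_1,R(r_1))$ for $0\leq r_1\leq\hat r$. Otherwise $(\hat r,R(\hat r))$ is the unique optimal scheme.
\end{theorem}

\begin{proof}
A deviation by user $i$ lowers the success probability by $b_i$. Hence full contribution is an equilibrium iff, for every $i$,
\begin{equation}\label{eq:IC}
P_Nr_1+a_ir_2+vb_i\geq\alpha+\beta,\qquad b_ir_1+a_ir_2+vb_i\geq\beta.
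\end{equation}
The constraints of user $n$ imply the others. If $\Gamma\leq0$, they hold at $(0,0)$, and every other scheme has positive outlay.

Let $\Gamma>0$. For a given $r_1$, the least feasible $r_2$ is
\[
\max\{\Gamma-P_Nr_1,\;\Gamma-\alpha-b_nr_1,\;0\}/a_n,
\]
so the least outlay per user is continuous and piecewise affine in $r_1$. The first entry attains the maximum exactly when $r_1\leq\hat r$. On this range the slope is $P_N(1-\bar a/a_n)$, which is zero for equal exposures and negative otherwise.

Beyond $\hat r$, the slope is $P_N-\bar ab_n/a_n$ or $P_N$. The former is positive unless $\bar a=P_N$ and $b_n=a_n$. That exception forces $b_n=P_N$, and then the second entry never attains the maximum. The outlay therefore increases strictly beyond $\hat r$, and all claims follow.\qed
\end{proof}

Under homogeneous selection, the segment $0\leq r_1\leq\hat r$ is that of~\cite[Theorem~7]{zhang}. That paper singles out the endpoint $r_1=0$ because it removes bare registration. Unequal exposure selects the opposite endpoint, yet bare registration can still be removed at almost no cost. Let $\Out^0$ be the least outlay of a scheme with $r_1=0$ supporting full contribution.

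\begin{corollary}[The role of the registration reward]\label{cor:design}
Suppose user $n$ is least exposed.
\begin{itemize}
\item[(a)] Under independent selection with $k<n$ and $\Gamma>0$, we have $\Out^0=\Out^*$ iff selection is homogeneous.
\item[(b)] If $\beta>vb_n$, then $\Out^0/\Out^*\leq1+\alpha/(\beta-vb_n)$. For $v=0$ and any $\alpha,\beta$ and $k<n$, the supremum of this ratio over independent laws is $1+\alpha/\beta$.
\item[(c)] For every $\varepsilon>0$, some scheme with outlay at most $\Out^*+\varepsilon$ makes full contribution a strict equilibrium and makes $\sB$ strictly dominated by $\sA$.
\end{itemize}
\end{corollary}

\section{The Price of Uniqueness}
\label{sec:unique}

We return to independent selection. For $k\geq2$, all-abstention is an equilibrium under every scheme~\cite{zhang}, so a designer can at best exclude the partial productive equilibria. Call a scheme \emph{exclusive} if full contribution is its only productive equilibrium. Let $\OutU$ be the infimum of the outlay over exclusive schemes. When $\Out^*>0$, the \emph{price of uniqueness} is $\OutU/\Out^*$. The proofs are in Appendix~\ref{app:unique}.

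\begin{proposition}[Exclusive schemes]\label{prop:exclusive}
Under independent selection and for any $v\geq0$, the value $\OutU$ is finite and can be computed in polynomial time from rational parameters. If selection is homogeneous or $k=n$, then $\OutU=\Out^*$.
\end{proposition}

\begin{theorem}[Tight price of uniqueness]\label{thm:price}
There is an absolute constant $c_0>0$ such that the following hold for $v=0$ and all $1\leq k<n$.
\begin{itemize}
\item[(a)] For every independent selection law and all $\alpha,\beta>0$,
\[
\OutU\leq24\,(n-k)^{1-1/k}\,\Out^*.
\]
\item[(b)] For some independent selection law and some $\alpha,\beta>0$,
\[
\OutU\geq c_0\,(n-k)^{1-1/k}\,\Out^*.
\]
\end{itemize}
\end{theorem}

The worst-case price is thus constant for $k=1$, of order $\sqrt n$ for $k=2$, and of order $n$ for $\log_2n\leq k\leq n/2$. The upper bound depends neither on the spread $q_1/q_n$ nor on the ratio $\alpha/\beta$.

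For the upper bound, we split the budget equally between the two rewards and scale both. If no scale in a wide range is exclusive, the gains of successive users must fall through that whole range and later recover. Each fall limits how much later users can raise the success probability, so the recovery needs many users. The lower bound arranges about $\log k$ groups of users whose partial equilibria cover adjacent ranges of rewards.

\begin{example}[Public value can make uniqueness costly]\label{ex:v}
The assumption $v=0$ cannot be dropped from Theorem~\ref{thm:price}(a). Let $n=4$, $k=2$, $(q_i)=(\frac14,\frac14,\frac18,\frac18)$, $v=1024$, and $\alpha=\beta=25$. With zero rewards, $(\Delta_2,\Delta_3,\Delta_4)=(14,-2,1)$. Hence $\Out^*=0$, while $T_2$ is an equilibrium contributor set under every scheme near $(0,0)$. Thus $\OutU>0$.
\end{example}

\section{Social Efficiency}
\label{sec:eff}

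Rewards are transfers, so welfare is $nvP(k,C)$ minus the costs incurred by users. When full contribution is a positive-welfare optimum, every scheme supporting it has price of stability one. For $k\geq2$, the price of anarchy is still infinite because all-abstention has zero welfare~\cite{zhang}.

Both this failure and the price of uniqueness depend on the form of the payments. Following Tabarrok's idea~\cite{tabarrok}, we enlarge the model by an \emph{assurance bonus} $z$. Whenever fewer than $n$ users register, each selected contributor receives $z$, whether or not the task succeeds.

\begin{proposition}[Assurance bonus]\label{prop:bonus}
Suppose user $n$ is least exposed, and let $\varepsilon>0$. There are a scheme and an assurance bonus under which only full contribution survives two rounds of elimination of strictly dominated actions, with outlay at most $\Out^*+\varepsilon$ at that profile. If full contribution is a positive-welfare optimum, the price of anarchy is then one.
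\end{proposition}

\begin{proof}
Take the scheme of Corollary~\ref{cor:design}(c) and any $z>(\alpha+\beta)/a_n$. The bonus does not change the payoffs of $\sA$ and $\sB$, so $\sB$ is eliminated first. If all other users commit, $\sC$ is then strictly better than $\sA$, because full contribution is strict. If some other user abstains, $\sC$ gains at least $z\Pr[i\in X]-\alpha-\beta\geq za_n-\alpha-\beta>0$ over $\sA$. So $\sA$ is eliminated next. No bonus is paid at full contribution.\qed
\end{proof}

The bonus costs nothing in equilibrium, but the protocol must be able to promise payments for failed rounds. Theorem~\ref{thm:price} measures the cost of relying on the two success-contingent rewards alone.

\section{Conclusion}

The cheapest way to support full contribution has a closed form whenever some user is least exposed. If a subsidy is needed and exposures differ, the optimum pays a positive registration reward, and bare registration can be excluded at negligible extra cost.

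Under independent selection, the other productive equilibria of such schemes are cutoffs. Removing them is essentially free for identical users. For unequal users with $v=0$ and $k<n$, it multiplies the outlay by $\Theta((n-k)^{1-1/k})$ in the worst case.

\paragraph{Future work.}
Our cutoff and price-of-uniqueness theorems concern pure equilibria and use independence through likelihood ratios. We do not know whether they extend to fixed-size committees. For $v>0$, Example~\ref{ex:v} rules out a multiplicative guarantee, and a sharp additive one remains open.

\appendix
\section{Deferred Proofs}
\label{app:all}

The proofs follow the order of the statements, after one probability lemma.

\subsection{Likelihood ratios}

Under independent selection, the masses $\Sigma(l,S)$ are positive for $0\leq l\leq|S|$. They are the coefficients of the real-rooted polynomial $\prod_{i\in S}(1-q_i+q_it)$, so they are log-concave in $l$ by Newton's inequalities~\cite{hlp}. For $0\leq l\leq|S|$, define
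\[
M(l,S):=\frac{P(l+1,S)}{\Sigma(l,S)},\qquad\text{so that}\qquad P(l,S)=\Sigma(l,S)\,(1+M(l,S)).
\]
The following consequences are standard.

\begin{lemma}\label{lem:lr}
Let $0\leq l\leq|S|$.
\begin{itemize}
\item[(i)] The ratio $\Sigma(l-1,S)/\Sigma(l,S)$ does not increase when a user is added to $S$ or a member's selection probability is raised.
\item[(ii)] $M(l,S)$ does not decrease when a user is added, and it is nonincreasing in $l$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $s_j$ be the masses of the pool without the user in question, and let $w$ be that user's odds of selection, with $w=0$ if the user is absent. The ratio in (i) is $(s_{l-1}+ws_{l-2})/(s_l+ws_{l-1})$. Its derivative in $w$ has the sign of $s_{l-2}s_l-s_{l-1}^2\leq0$.

For (ii), write $M(l,S)=\sum_{t\geq1}\Sigma(l+t,S)/\Sigma(l,S)$. Each nonzero term is a product of $t$ ratios of consecutive masses. It is nondecreasing in $S$ by (i) and nonincreasing in $l$ by log-concavity.\qed
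\end{proof}

\subsection{Heterogeneous selection}
\label{app:het}

\begin{proof}[Lemma~\ref{lem:dip}]
Let $F$ be $G_i$ or $H_i$. Then $F(U)=\mathbb E f(X_U)$, where $f$ vanishes below $k-1$, equals $y:=q_i(r_1+r_2+v)\geq0$ at $k-1$, and equals a constant $y'$ from $k$ on. For $|U|\geq k-1$ and $j\notin U\cup\{i\}$,
\[
F(U\cup\{j\})-F(U)=q_j\Sigma(k-1,U)\Big[y\,\frac{\Sigma(k-2,U)}{\Sigma(k-1,U)}+y'-y\Big].
\]
By Lemma~\ref{lem:lr}(i), the bracket does not increase as $U$ grows. Pass from $S$ to $S'$ and then to $S''$ one user at a time. If $F(S')\leq F(S)$, some increment before $S'$ is nonpositive, and so are all later ones. Hence $F(S')>F(S)$ or $F(S')\geq F(S'')$. Applying this alternative to both $G_i$ and $H_i$ proves both claims.\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:cutoff}]
For distinct $i,j\notin S$, condition on the selection of the added user. The terms containing $q_iq_j$ cancel, as in~\cite[Lemma~4]{zhang}, and leave
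\begin{equation}\label{eq:exchange}
\begin{split}
G_j(S\cup\{i\})-G_i(S\cup\{j\})&=(q_j-q_i)\Lambda(S),\\
H_j(S\cup\{i\})-H_i(S\cup\{j\})&=(q_j-q_i)\Phi(S).
\end{split}
\end{equation}

(a) By~\eqref{eq:exchange}, the gain $D_i((T_m)_{-i})$ is smallest over $i\in T_m$ at $i=m$. For $j\notin T_m$, both $G_j(T_m)$ and $H_j(T_m)$ are nondecreasing in $q_j$, so $D_j(T_m)$ is largest at $j=m+1$. Now apply Lemma~\ref{lem:constraints}.

(b) Let $C$ be the contributor set of a productive equilibrium. Suppose that $i\in C$, $j\notin C$, and $q_j>q_i$, and put $S:=C_{-i}$. Then $|S|\geq k-1$ and $D_i(S)\geq0$. Since full contribution is an equilibrium, $D_i(N_{-i})\geq0$. Lemma~\ref{lem:dip} gives $D_i(S\cup\{j\})\geq0$.

From $H_i(S)\geq\beta$ we get $\Phi(S)>0$, so~\eqref{eq:exchange} gives $H_j(C)>\beta$. If $\Lambda(S)>0$, it also gives $G_j(C)>\alpha+\beta$. If $\Lambda(S)=0$, then $r_2=v=0<r_1$, and
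\[
G_j(C)=r_1P(k,C\cup\{j\})>r_1P(k,C)=G_i(S)\geq\alpha+\beta.
\]
In both cases $D_j(C)>0$, contrary to Lemma~\ref{lem:constraints}. So no outsider has a higher selection probability than a contributor, and $C=T_{|C|}$ up to exchanging identical users.

(c) By symmetry, $\Delta_m=D_n(T_{m-1})$. If $\Delta_m\geq0$ for some $k\leq m<n$, then Lemma~\ref{lem:dip} applied to $T_{m-1}\subsetneq T_m\subseteq T_{n-1}$ gives $\Delta_{m+1}>0$. Parts (a) and (b) finish the proof.\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:hard}]
The masses $\Sigma(j,S)$ can be computed exactly in polynomial time by adding users one at a time. Lemma~\ref{lem:constraints} therefore places the problem in NP.

For hardness we use Exact Cover by 3-Sets, which asks whether a given family of triples contains a partition of the ground set and is NP-complete~\cite{gj}. Label the ground elements by the first odd primes, and let $Y$ be the product of all labels. For each triple create a user $i$, and let $x_i$ be the product of its three labels. Let $h\geq2$ be the least integer for which $2^h$ exceeds the product of these $x_i$, and add $h$ users with $x_i=2$. Set
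\[
q_i:=1-1/x_i,\qquad L:=2^hY,\qquad r_1:=L,\qquad\alpha:=L-2,\qquad\beta:=1,
\]
with $k=1$ and $v=r_2=0$. The instance has polynomial size.

Write $x(C):=\prod_{i\in C}x_i$, so that $P(1,C)=1-1/x(C)$. For $i\in C$, we have $G_i(C_{-i})=L-L/x(C)$ and $H_i(C_{-i})=L(x_i-1)/x(C)$. Hence
\[
D_i(C_{-i})\geq0\iff L\leq x(C)\leq L(x_i-1).
\]
In a productive equilibrium, $x(C)\geq L$ forces $C$ to contain a user with $x_i=2$, and so $x(C)=L$. Conversely, if $x(C)=L$, every contributor has $D_i(C_{-i})\geq0$ and every outsider has $H_j(C)=q_j<\beta$. By unique factorization, a set with $x(C)=L$ exists iff an exact cover exists.\qed
\end{proof}

\subsection{Optimal reward design}
\label{app:design}

\begin{proof}[Lemma~\ref{lem:laws}]
Summing~\eqref{eq:swap} over $|T|\geq k-1$ gives $a_n\leq a_i$, since outcomes containing both users count on both sides. Summing over $|T|=k-1$ gives $b_n\leq b_i$.

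Under independence,~\eqref{eq:swap} reduces to $q_n(1-q_i)\leq q_i(1-q_n)$. Under exchangeability it is an equality. Sampling without replacement with weights $w_j$ selects the users with the smallest keys $E_j/w_j$, where the $E_j$ are independent standard exponentials. Exchanging $E_i$ and $E_n$ preserves their joint law. Since $w_i\geq w_n$, it maps the event $X=T\cup\{n\}$ into the event $X=T\cup\{i\}$. Finally,~\eqref{eq:swap} is linear in the law and compares sets of equal size, which gives the two closure properties.\qed
\end{proof}

\begin{proof}[Corollary~\ref{cor:design}]
(a) Independence gives $a_i-a_n=(q_i-q_n)P(k-1,N\setminus\{i,n\})$, as noted in~\cite{zhang}. The last factor is positive for $k<n$, so exposures are equal iff selection is homogeneous. Since $\hat r>0$, Theorem~\ref{thm:design} gives the claim.

(b) By~\eqref{eq:IC}, $\Out^0=n\bar a\Gamma/a_n$. Since $P_N\geq\bar a$ and $b_n\leq a_n$, an optimal scheme satisfies
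\begin{equation}\label{eq:lower}
\Out^*/n=P_Nr_1+\bar ar_2\geq\frac{\bar a}{a_n}(b_nr_1+a_nr_2)\geq\frac{\bar a}{a_n}(\beta-vb_n).
\end{equation}
This proves the bound. For tightness, let $v=0$ and $q_n\to0$ with the other probabilities fixed. As $k<n$, both $P_N$ and $\bar a$ have positive limits, while $a_n,b_n\to0$. Thus $P_N\hat r\to\alpha$, and~\eqref{eq:value} shows that the ratio tends to $(\alpha+\beta)/\beta$.

(c) If $\Gamma\leq0$, start from $(0,0)$. Otherwise start from $(r_1,R(r_1))$ with $r_1$ slightly below $\hat r$. In both cases $r_1(P_N-b_n)<\alpha$. When user $i$ does not commit, the success probability is at most $P_N-b_i\leq P_N-b_n$, so $\sA$ strictly dominates $\sB$. A slight increase of $r_2$ keeps this property and makes all inequalities in~\eqref{eq:IC} strict. Both changes raise the outlay by arbitrarily little.\qed
\end{proof}

\subsection{The price of uniqueness}
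\label{app:unique}

By Theorem~\ref{thm:cutoff}, a scheme is exclusive iff
\begin{equation}\label{eq:exclusive}
\Delta_n\geq0\quad\text{and no $m$ with $k\leq m<n$ has }\Delta_m\geq0\geq\Delta_{m+1}.
\end{equation}

\begin{proof}[Proposition~\ref{prop:exclusive}]
A large $r_2$ makes every $\Delta_m$ positive, so $\OutU$ is finite. In the $(r_1,r_2)$-plane, draw the two axes and the lines $G_m(T_{m-1})=\alpha+\beta$ and $H_m(T_{m-1})=\beta$ for $k\leq m\leq n$. This arrangement has $O(n^2)$ relatively open faces, and the signs of all $\Delta_m$ are constant on each. Enumerate the faces in the nonnegative quadrant that satisfy~\eqref{eq:exclusive}. The outlay is linear with positive coefficients, so $\OutU$ is its least value at a vertex of the closure of such a face.

Under homogeneous selection, Corollary~\ref{cor:design}(c) and Theorem~\ref{thm:cutoff}(c) give $\OutU=\Out^*$. For $k=n$, condition~\eqref{eq:exclusive} reduces to $\Delta_n\geq0$.\qed
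\end{proof}

\appheading{Notation for Theorem~\ref{thm:price}}
For $k-1\leq m\leq n$, put
\[
P_m:=P(k,T_m),\qquad Q_m:=P(k-1,T_m),\qquad M_m:=M(k-1,T_m).
\]
For $k\leq m\leq n$, the exposure and pivot probability of user $m$ within $T_m$ are
\[
\hat a_m:=q_mQ_{m-1},\qquad \hat b_m:=q_m\Sigma(k-1,T_{m-1})=P_m-P_{m-1}=\frac{\hat a_m}{1+M_{m-1}}.
\]
Thus $0<\hat b_m\leq\hat a_m\leq P_m$, $P_n=P_N$, and $\hat a_n=a_n$. The sequences $P_m$ and $Q_m$ are nondecreasing. By Lemma~\ref{lem:lr}(ii), so are $M_m$ and $P_m/Q_m=M_m/(1+M_m)$. In particular,
\begin{equation}\label{eq:PQ}
Q_m/Q_n\geq P_m/P_n.
\end{equation}
With $v=0$,
\begin{equation}\label{eq:Delta}
\Delta_m=\min\{r_1P_m+r_2\hat a_m-\alpha-\beta,\;r_1\hat b_m+r_2\hat a_m-\beta\}.
\end{equation}

The upper bound uses two lemmas. The first shows that, when the budget is split equally, one of the two rewards gives user $m$ a substantial incentive.

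\begin{lemma}[Incentive floor]\label{lem:floor}
For $k\leq m\leq n$,
\[
\frac{P_m}{P_n}+\frac{\hat a_m}{\bar a}\geq\frac{Q_{m-1}}{2kQ_n}.
\]
\end{lemma}

\begin{proof}
Let $Y_m:=\mathbb E\max\{X_{T_m}-k+1,0\}$. Adding users one at a time gives $Y_m=\sum_{j=k}^m\hat a_j$. Since $x\leq k(x-k+1)$ for $x\geq k$,
\[
n\bar a=\mathbb E\big[X_N\mathbf 1\{X_N\geq k\}\big]\leq kY_n.
\]
If $Y_{m-1}\leq Y_n/2$, then $Y_n\leq2\sum_{j\geq m}\hat a_j\leq2nq_mQ_n$. So $\bar a\leq2kq_mQ_n$, and the term $\hat a_m/\bar a$ gives the bound.

Otherwise $Y_n-Y_{m-1}<Y_{m-1}$. By Lemma~\ref{lem:lr}(ii),
\[
Y_{m-1}=\sum_{l=k}^{m-1}P(l,T_{m-1})\leq(1+M_{m-1})\sum_{l=k}^{m-1}\Sigma(l,T_{m-1})=(1+M_{m-1})P_{m-1}.
\]
Therefore
\[
P_n-P_{m-1}=\sum_{j\geq m}\frac{\hat a_j}{1+M_{j-1}}\leq\frac{Y_n-Y_{m-1}}{1+M_{m-1}}<P_{m-1}.
\]
So $P_m/P_n>1/2$, which also gives the bound.\qed
\end{proof}

The second lemma is the source of the exponent $1-1/k$.

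\begin{lemma}[Growth of the tail ratio]\label{lem:growth}
If $2\leq k\leq j\leq m\leq n$, then $M_m/M_j\geq(Q_m/Q_j)^{1/(k-1)}$.
\end{lemma}

\begin{proof}
It suffices to treat $j=m-1$. Write $T:=T_m$, and for $l\in\{k-1,k\}$ let
\[
\pi_l:=\frac{q_m\Sigma(l-1,T_{-m})}{l\,\Sigma(l,T)},\qquad
\eta_l:=\frac{q_m\Sigma(l-1,T_{-m})}{l\,P(l,T)}=\frac{\pi_l}{1+M(l,T)}.
\]
We first show $\pi_k\geq\pi_{k-1}$, which is the special case of~\cite{yu} that we need. Counting selected users gives $l\,\Sigma(l,T)=\sum_{i\in T}q_i\Sigma(l-1,T_{-i})$, so
\[
\frac1{\pi_l}=\sum_{i\in T}\frac{q_i}{q_m}\cdot\frac{\Sigma(l-1,T_{-i})}{\Sigma(l-1,T_{-m})}.
\]
For $i\neq m$, the pool $T_{-m}$ arises from $T_{-i}$ by raising one probability from $q_m$ to $q_i$. By Lemma~\ref{lem:lr}(i), each summand is no larger for $l=k$ than for $l=k-1$. Hence $\pi_k\geq\pi_{k-1}$, and Lemma~\ref{lem:lr}(ii) gives $\eta_k\geq\eta_{k-1}$.

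By Bernoulli's inequality,
\[
\Big(\frac{Q_{m-1}}{Q_m}\Big)^{\frac{k}{k-1}}=\big(1-(k-1)\eta_{k-1}\big)^{\frac{k}{k-1}}\geq1-k\eta_{k-1}\geq1-k\eta_k=\frac{P_{m-1}}{P_m}.
\]
Since $M_m=(1+M_m)P_m/Q_m$ and $M_m\geq M_{m-1}$, we conclude that
\[
\frac{M_m}{M_{m-1}}\geq\frac{P_m}{P_{m-1}}\cdot\frac{Q_{m-1}}{Q_m}\geq\Big(\frac{Q_m}{Q_{m-1}}\Big)^{\frac1{k-1}}.
\]
\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:price}(a)]
\emph{A ray of schemes.} Let $\xi:=\Out^*/n$. The first inequality in~\eqref{eq:IC} gives $\xi\geq\alpha+\beta$, and~\eqref{eq:lower} gives $\xi\geq\beta\bar a/a_n$. For $t>0$, consider the scheme $r(t):=(t\xi/P_n,\,t\xi/\bar a)$, whose outlay is $2t\Out^*$. By~\eqref{eq:Delta}, under this scheme $\Delta_m$ has the sign of $tg_m-1$, where
\[
g_m:=\min\Big\{\frac{\xi}{\alpha+\beta}\Big(\frac{P_m}{P_n}+\frac{\hat a_m}{\bar a}\Big),\;
\frac{\xi}{\beta}\Big(\frac{\hat b_m}{P_n}+\frac{\hat a_m}{\bar a}\Big)\Big\}.
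\]
The first entry is at least $P_m/P_n+\hat a_m/\bar a$. The second is at least $\hat a_m/a_n$, which is at least $Q_{m-1}/Q_n$. With Lemma~\ref{lem:floor} and~\eqref{eq:PQ}, this yields
\begin{equation}\label{eq:g}
g_n\geq1,\qquad g_m\geq\frac{Q_{m-1}}{2kQ_n},\qquad g_m\geq\frac{P_{m-1}}{P_n}.
\end{equation}
If $k=1$, then all $Q_m=1$ and all $g_m\geq1/2$. So $r(3)$ is exclusive, with outlay $6\Out^*$.

Let $k\geq2$ and $\tau:=12(n-k)^{1-1/k}$. It suffices to show that $r(t)$ is exclusive for some $t\in[2,\tau]$. Suppose not. By~\eqref{eq:exclusive}, the possibly empty intervals $I_m:=[g_{m+1},g_m]$, for $k\leq m<n$, then cover $[1/\tau,1/2]$.

\emph{Locating the falls.} Let $j$ be the least index with $I_j\neq\emptyset$. Let $\mu$ be the largest index in $\{k,\dots,n\}$ with $P_{\mu-1}\leq P_n/2$. It exists because $P_{k-1}=0$, and it satisfies $P_\mu>P_n/2$. If $I_m$ meets $[1/\tau,1/2]$, then $P_m/P_n\leq g_{m+1}\leq1/2$, so $j\leq m<\mu$. Comparing logarithmic lengths gives
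\begin{equation}\label{eq:cover}
\frac\tau2\leq\frac{g_j}{g_{j+1}}\prod_{m=j+1}^{\mu-1}\max\Big\{1,\frac{g_m}{g_{m+1}}\Big\}.
\end{equation}
Some $I_m$ with $m\geq j$ contains $1/\tau$, so~\eqref{eq:g} also gives
\begin{equation}\label{eq:Qj}
Q_j\leq2kQ_n/\tau.
\end{equation}

\emph{Bounding the falls.} The number $g_m$ is a fixed monotone, positively homogeneous function of $(P_m,\hat a_m,\hat b_m)$, and $\hat b_m\leq\hat a_m\leq P_m$. Hence
\[
g_j/g_{j+1}\leq P_j/\hat b_{j+1}=M_j/q_{j+1}.
\]
For the other factors, write the second entry of $g_m$ as $\xi\hat a_m\theta_m/(\beta\bar a)$, where
\[
\theta_m:=1+\frac{\bar a}{P_n(1+M_{m-1})}\in[1,2]
\]
is nonincreasing in $m$. Since $P_m\leq P_{m+1}$ and $\hat a_m/\hat a_{m+1}\leq q_m/q_{m+1}$,
\[
\max\Big\{1,\frac{g_m}{g_{m+1}}\Big\}\leq\frac{q_m\theta_m}{q_{m+1}\theta_{m+1}}.
\]
These bounds telescope to at most $2q_{j+1}/q_\mu$. So~\eqref{eq:cover} gives
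\begin{equation}\label{eq:Mj}
M_j/q_\mu\geq\tau/4.
\end{equation}

\emph{The recovery needs many users.} Put $x:=M_{\mu-1}/q_\mu$. By~\eqref{eq:Mj}, $x\geq\tau/4\geq1$. For $m\geq\mu$,
\[
P_m/P_{m-1}=1+q_m/M_{m-1}\leq1+1/x.
\]
As $\mu>k$, this implies $2\leq P_n/P_{\mu-1}\leq e^{(n-k)/x}$, so $x\leq2(n-k)$. It also implies $P_{\mu-1}\geq P_\mu/2>P_n/4$, so $Q_{\mu-1}\geq Q_n/4$ by~\eqref{eq:PQ}. Lemma~\ref{lem:growth},~\eqref{eq:Qj}, and~\eqref{eq:Mj} now give
\[
2(n-k)\geq x\geq\frac{M_j}{q_\mu}\Big(\frac{Q_{\mu-1}}{Q_j}\Big)^{\frac1{k-1}}\geq\frac\tau4\Big(\frac{\tau}{8k}\Big)^{\frac1{k-1}}.
\]
Equivalently, $\tau\leq8k^{1/k}(n-k)^{1-1/k}$. Since $k^{1/k}<3/2$, this contradicts the choice of $\tau$.\qed
\end{proof}

\appheading{The lower-bound construction}
For small selection probabilities, exposures are governed by elementary symmetric polynomials $e_d$. Given positive weights $w_1,w_2,\dots$ and an integer $d\geq1$, put
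\[
U_m:=e_d(w_1,\dots,w_m)\Big/\binom{2d}{d},\qquad \ell_m:=w_mU_{m-1},
\]
and call $\ell_m$ the \emph{level} of entry $m$.

\begin{lemma}[Overlapping falls]\label{lem:weights}
There is an absolute constant $K\geq1$ with the following property. For every integer $d\geq1$, real $s\geq1$, and integer $\nu\geq Kds^{1+1/d}$, there are weights $1=w_1\geq\dots\geq w_\nu>0$ such that $\ell_\nu\geq d/8$ and the open intervals $(\ell_{m+1},\ell_m)$, for $2d<m<\nu$, cover $[1/s,2\ell_\nu]$.
\end{lemma}

\begin{proof}
Begin with $2d$ weights equal to one. For this sequence and every extension of it, $e_d/e_{d-1}\geq(d+1)/d\geq1$, by Lemma~\ref{lem:lr}(i) with the weights as odds. Log-concavity gives $(e_d/e_{d-1})^d\leq e_d$, and $\binom{2d}d\leq4^d$. Hence, for $m>2d$,
\begin{equation}\label{eq:U}
1+\frac{w_m}{4U_{m-1}^{1/d}}\leq\frac{U_m}{U_{m-1}}\leq1+w_m.
\end{equation}

\emph{Blocks.} Let $L:=\lceil\log_2d\rceil+1$, $\lambda_{-1}:=1/s$, and $\lambda_j:=2^j$ for $j\geq0$. Define
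\[
\omega_0:=1,\qquad\omega_{j+1}:=\frac{\lambda_{j-1}}{\lambda_j}\cdot\frac{\omega_j}{(1+\omega_j)^3}.
\]
Then $\omega_1=1/(8s)$ and $\omega_{j+1}\leq\omega_j/2$. So $\prod_j(1+\omega_j)^3$ is bounded, and $\omega_j=\Theta(2^{-j}/s)$ for $j\geq1$. All implied constants in this proof are absolute.

For $j=0,\dots,L$, form block $j$ by appending copies of $\omega_j$, stopping with the first entry whose level exceeds $\lambda_j$. The block is finite because $U_m$ grows without bound under repetition of a weight. Block~$0$ starts at level $1=\lambda_0$ and has two entries.

Suppose block $j$ starts at a level at most $\lambda_j$. By~\eqref{eq:U}, its last level lies in $(\lambda_j,\lambda_j(1+\omega_j)]$. A next entry of weight $\omega_{j+1}$ then has level in $[\lambda_{j-1}/8,\lambda_{j-1})$, which continues the induction. Thus the fall after block $j$ gives an open interval containing $[\lambda_{j-1},\lambda_j]$.

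After block $L$, append one entry of weight $\omega_{L+1}$. Its level $\ell$ satisfies $d/8\leq\ell<\lambda_L/2$. Fill any remaining positions with the decreasing weights $w_m:=\ell/U_{m-1}$, which keep the level at $\ell$. The falls cover $[1/s,\lambda_L]\supseteq[1/s,2\ell]$.

\emph{Length.} In block $j\geq1$ we have $U_{m-1}=\ell_m/\omega_j=O(4^js)$. Since $2^j\leq4d$ and $d^{2/d}=O(1)$, this gives $U_{m-1}^{1/d}=O(s^{1/d})$.

By~\eqref{eq:U} and the inequality $(1+h)^{1/d}\geq1+h/(2d)$ for $0\leq h\leq1$, each entry of block~$1$ raises $U^{1/d}$ by at least $\omega_1/(8d)$. So block~$1$ has $O(ds^{1+1/d})$ entries.

Block $j\geq2$ starts at a level at least $\lambda_j/32$. By~\eqref{eq:U}, each step multiplies the level by $1+\Omega(\omega_js^{-1/d})$, so the block has $O(2^js^{1+1/d})$ entries. Summing over $j\leq L$, the length before filling is $O(ds^{1+1/d})$, which determines $K$.\qed
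\end{proof}

\begin{proof}[Theorem~\ref{thm:price}(b)]
We take $c_0:=1/(32K)$. If $k=1$ or $n-k<K$, the claim follows from $\OutU\geq\Out^*$. Otherwise put
\[
y:=\frac{n-k}{K},\qquad d:=\min\{k-1,\lfloor y\rfloor\},\qquad s:=\Big(\frac yd\Big)^{\frac d{d+1}},\qquad h:=k-1-d.
\]
Then $d\geq1$, $s\geq1$, and $\nu:=n-h\geq n-k=Kds^{1+1/d}$. Take the weights of Lemma~\ref{lem:weights}. For small $\varepsilon>0$, give the first $h$ users probability $1-\varepsilon$, and give user $h+m$ probability $\varepsilon w_m$. Set $\beta:=1$, $\alpha:=\varepsilon$, and $Z:=\varepsilon^{d+1}\binom{2d}d$.

Let $m>d$. For $k-1$ users of $T_{h+m-1}$ to be selected, at least $d$ must come from outside $T_h$. More than $d$ do so with probability $O(\varepsilon^{d+1})$, and all of $T_h$ is selected with probability tending to one. Hence, as $\varepsilon\to0$ with $n$ fixed,
\[
\hat a_{h+m}/Z\to\ell_m,\qquad\hat b_{h+m}/Z\to\ell_m.
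\]
The cover in Lemma~\ref{lem:weights} is a finite open cover of a compact set, so it survives small changes of the endpoints. For small $\varepsilon$, we therefore have $a_n/Z\leq2\ell_\nu$, and every $z\in[1/s,2\ell_\nu]$ has an index $k\leq m<n$ with
\begin{equation}\label{eq:gap}
\hat a_{m+1}<zZ\qquad\text{and}\qquad\hat b_m>(1+\varepsilon)zZ.
\end{equation}

Consider an exclusive scheme and put $\rho:=r_1+r_2$. From $\Delta_n\geq0$ and~\eqref{eq:Delta}, we get $\rho a_n\geq1$. So $z:=1/(\rho Z)$ is at most $2\ell_\nu$. If $z\geq1/s$, then~\eqref{eq:gap} gives $\rho\hat b_m>\alpha+\beta$ and $\rho\hat a_{m+1}<\beta$. By~\eqref{eq:Delta}, this means $\Delta_m>0>\Delta_{m+1}$, contrary to~\eqref{eq:exclusive}. Thus $\rho>s/Z$, and since $P_N\geq\bar a$, the outlay is at least $n\bar as/Z$.

On the other hand, $\Out^*\leq\Out^0=n\bar a(1+\varepsilon)/a_n$. Since $a_n/Z\to\ell_\nu\geq d/8$, for small $\varepsilon$ we obtain
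\[
\frac{\OutU}{\Out^*}\geq\frac{s\,a_n}{(1+\varepsilon)Z}\geq\frac{ds}{16}\geq\frac{y^{d/(d+1)}}{16}.
\]
If $d=k-1$, the last numerator is $y^{1-1/k}$. Otherwise $y<d+1$, so $y^{1/(d+1)}\leq2$ and the numerator is at least $y/2$. In both cases the ratio is at least $(n-k)^{1-1/k}/(32K)$.\qed
\end{proof}

\end{document}
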